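# How Much Can Projection onto the Perfect Phylogeny Model Distort a Single Frequency?

Claude

*Autonomous unpublished manuscript*

## Abstract

Projecting measured mutation frequencies onto the perfect phylogeny model of the true tree never increases their total squared error. We ask what it does to the frequency of one mutation. For a known tree and i.i.d. Gaussian noise, we determine, up to a universal constant, how much the projection can amplify the noise at every mutation of every tree, in the worst case over mutant proportions and noise levels. The answer is an *entropic repulsion*: the mean first step of a tree-indexed Gaussian walk conditioned to stay non-negative. Over trees with $q$ nodes the largest amplification is $\Theta(q^{1/4})$, while for almost all labeled trees it is $\mathcal O(\sqrt{\log q\log\log q})$. Our main tool holds for the Gaussian free field on any finite network. The mean of the field conditioned to be non-negative lies between one and four times the mean of the least superharmonic majorant of the unconditioned field.

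## 1 Introduction

In the perfect phylogeny model (PPM), each mutation arises once and is inherited by all descendants. The history of a population is a tree $T$ on $q\ge2$ nodes with root $r$. A node stands both for a mutant and for the mutation that created it. Let $U_{v,v'}=1$ if $v=v'$ or $v$ is an ancestor of $v'$, and let $U_{v,v'}=0$ otherwise. A sample with mutant proportions $M$ has mutation frequencies
$$F=UM,\qquad M\in\mathcal M=\{M\in\mathbb R^q: M\ge0,\ \mathbf 1^\top M=1\}.$$

Jia, Ray, Safavi and Bento [1] gave an exact algorithm that takes $T$ and a measurement $\hat F$ and returns
$$M^*=\arg\min_{M'\in\mathcal M}\|\hat F-UM'\|,\qquad F^*=UM^*.\tag{1}$$
This is maximum likelihood under the model
$$\hat F=F+\sigma\xi,\qquad \xi\sim\mathcal N(0,I).\tag{2}$$
We assume (2) throughout, with $T$ the true tree. Different samples are projected separately, so we consider one sample.

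By convexity, $\|F^*-F\|\le\|\hat F-F\|$. However, the output is read one entry at a time, for example to decide whether a given mutation is present. For a single entry, this inequality only bounds the expected error by $\sigma\sqrt q$, whereas the raw measurement has error of order $\sigma$. We therefore ask: *How much worse than its own measurement can a projected frequency be, and which feature of the tree decides this?*

**Contributions:** (i) We determine the worst-case noise amplification of every frequency $F^*_v$, and the worst-case error of every proportion $M^*_v$, on every tree, up to explicit universal constants. (ii) To do so, we prove that on any finite network the entropic repulsion of the Gaussian free field equals, within a factor of $4$, the mean solution of a random obstacle problem. (iii) We show that, over all trees and proportions, the largest value of $\mathbb E\|F^*-F\|_\infty$ is $\Theta(\min\{1,\sigma q^{1/4}\})$, and that trees with polynomial amplification are rare. On the worst trees, an absent mutation can be reported at frequency $1$ even when every measurement error tends to zero.

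## 2 Related work

Tree inference tools such as Pairtree [2] and Orchard [3] fit frequencies with weighted versions of (1). The analysis in [1] concerns computation. We use its dual problem to study statistical error.

The vectors $UM$ are flows on a tree in the sense of Chatterjee and Lafferty [4]. They bounded the *total* squared error of least squares on shallow trees and on spiders, which are paths joined at one end. When the flow into the root is unknown, they showed that least squares is suboptimal on spiders. Our worst tree is a binary version of their spider with $\sqrt q$ legs. Wang [5] recently found the minimax total squared error for every tree, and an efficient estimator that attains it. We know of no earlier characterization of the error in one coordinate.

When $T$ is a chain, (1) is a bounded isotonic regression, which does not increase the largest error [6]. We show that branching changes this by a polynomial factor. The bias caused by non-negativity constraints is also studied in differential privacy [7, 8].

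Entropic repulsion has been computed precisely on particular graphs, including lattices [9, 10] and regular trees [11, 12]. Theorem 3.6 is less precise on those graphs, but holds at every vertex of every finite network. To our knowledge it is new. Its proof uses classical tools: the least-element property of obstacle problems [13], balayage, and Föllmer's representation of a conditioned Gaussian by a drift [14, 15].

## 3 Main results

This section and the next contain the statements and the main ideas. The proofs are in the Appendix.

Deleting an edge $\{a,b\}$ splits $T$ in two. We call the part $S$ that contains $b$, rooted at $b$, the *branch at $a$ with top $b$*. There are $2(q-1)$ branches. Inside a branch, $\bar i$ is the parent of $i$, with $\bar b=a$. The set $\partial i$ contains the children of $i$, and $\Delta i$ contains the nodes on the path from $b$ to $i$, ends included. The *depth* of $i$ is $|\Delta i|$.

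Write $M(S)=\sum_{i\in S}M_i$. The edge of $T$ above a node $v\ne r$ gives two branches, $S_v\ni v$ and $S^v\ni r$, and
$$F_v=M(S_v)=1-M(S^v).$$
Thus $F_v$ is overestimated when $S_v$ receives too much mass, and underestimated when $S^v$ does. We define the *amplification* of a branch by
$$\alpha(S)=\sup_{M\in\mathcal M,\ \sigma>0}\ \frac1\sigma\,\mathbb E\big(M^*(S)-M(S)\big)_+ .$$
We define its *repulsion* by
$$\rho(S)=\mathbb E\big[N_b\ \big|\ N_i\ge0\text{ for all }i\in S\big],\qquad N_i=\sum_{j\in\Delta i}\zeta_j,$$
where the $\zeta_j$ are i.i.d. standard normal. Let $\rho_{\max}$ be the largest repulsion of a branch of $T$.

**Theorem 3.1 (Frequencies).** *For every tree and every branch $S$,*
$$\tfrac14\rho(S)\le\alpha(S)\le\rho(S).$$
*Hence, for every $v\neq r$,*
$$\tfrac14\max\{\rho(S_v),\rho(S^v)\}\le\sup_{M,\sigma}\frac{\mathbb E|F^*_v-F_v|}{\sigma}\le\rho(S_v)+\rho(S^v).$$
*Furthermore, for a universal constant $c>0$,*
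$$c\big(\rho_{\max}+\sqrt{\log q}\big)\le\sup_{M,\sigma}\frac{\mathbb E\|F^*-F\|_\infty}{\sigma}\le\rho_{\max}+\sqrt{2\log(2q)}.\tag{3}$$

The lower bounds in Theorem 3.1 are obtained in the limit $\sigma\to0$. For the proportions, we have matching bounds at each noise level.

**Theorem 3.2 (Proportions).** *Let $\rho_a$ be the sum of the repulsions of the branches at node $a$. For every $\sigma>0$,*
$$\tfrac18\min\{1,\sigma\rho_a\}\le\sup_{M\in\mathcal M}\mathbb E|M^*_a-M_a|\le\min\{1,2\sigma\rho_a\}.$$

We first identify the worst sample, which reduces both theorems to an obstacle problem driven by pure noise. We then compare that problem with the conditioned walk.

### 3.1 Useful observations

A *Stieltjes matrix* $Q$ is a symmetric positive definite matrix with non-positive off-diagonal entries. Call $u$ *superharmonic* if $Qu\ge0$, and define
$$R(y)=\arg\min\{u^\top Qu: u\ge y\}.$$
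Inequalities between vectors are entrywise. The next lemma is classical [13].

**Lemma 3.3 (Least majorant).**

*(a) If every $i$ satisfies $w_i\ge0$ or $(Qw)_i\ge0$, then $w\ge0$.*

*(b) $R(y)$ is the unique $u$ with $u\ge y$, $Qu\ge0$, and $(Qu)_i(u_i-y_i)=0$ for all $i$. Every superharmonic $u'\ge y$ satisfies $u'\ge R(y)$.*

For a branch $S$, we use the Stieltjes matrix given by
$$u^\top Qu=\sum_{i\in S}(u_i-u_{\bar i})^2,\qquad u_a=0.$$
Its inverse $\Gamma$ has entries $\Gamma_{ij}=|\Delta i\cap\Delta j|$. For $\varepsilon\in\mathbb R^S$, we define the *pull* of the branch by
$$V_S(\varepsilon)=R(N)_b,\qquad N_i=\sum_{j\in\Delta i}\varepsilon_j.$$
With $Z=-u$, the problem defining $R(N)$ is the inner dual problem of [1, Theorem 3.1] at $t=0$, for the tree $S$ and the input $\varepsilon$.

**Lemma 3.4 (Pull).** *The function $V_S$ is positively homogeneous and $1$-Lipschitz, and $V_S(\varepsilon)\ge(\varepsilon_b)_+$. For every $m\ge0$,*
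$$\Gamma m\le\mathbf 1\ \Rightarrow\ V_S(\varepsilon)\ge m^\top N,\qquad\qquad \Gamma m\ge N\ \Rightarrow\ V_S(\varepsilon)\le\mathbf 1^\top m.\tag{4}$$

We orient the noise along edges. If $b$ is a child of $a$ in $T$, put $\varepsilon_{ab}=\hat F_b-F_b$ and $\varepsilon_{ba}=-\varepsilon_{ab}$. For a branch $S$, let $\varepsilon^S=(\varepsilon_{\bar ii})_{i\in S}$. Under (2), $\varepsilon^S\sim\mathcal N(0,\sigma^2I)$. Let $e_a\in\mathcal M$ be the sample that contains only mutant $a$.

**Lemma 3.5 (Worst sample).** *The following hold for every $\hat F\in\mathbb R^q$.*

*(a) For every $M\in\mathcal M$ and every branch $S$, we have $M^*(S)-M(S)\le V_S(\varepsilon^S)$.*

*(b) Let $M=e_a$, and let $X=\sum_S V_S(\varepsilon^S)$, summed over the branches at $a$. Then $M^*_a=(1-X)_+$. If $X\le1$, then (a) is an equality for each of these branches.*

*(c) For every $M\in\mathcal M$, we have $(M^*_a-M_a)_+\le\big(-\sum_b\varepsilon_{ab}\big)_+$, summed over the neighbors $b$ of $a$.*

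So a branch gains the most mass when it is empty and the whole population sits next to its top.

### 3.2 Obstacles and repulsion

The next theorem does not need a tree. It applies, in particular, when $Q$ is the Laplacian of a finite connected weighted graph with some nodes grounded. In that case $N$ is the Gaussian free field.

**Theorem 3.6 (Comparison).** *Let $Q$ be a Stieltjes matrix and let $N\sim\mathcal N(0,Q^{-1})$. Then, entrywise,*
$$\mathbb E\,R(N)\ \le\ \mathbb E[N\mid N\ge0]\ \le\ 4\,\mathbb E\,R(N).$$

The event $\{N\ge0\}$ can be exponentially unlikely, while the outer terms involve no conditioning. For the first inequality, we write the conditioned field as a free field plus a random superharmonic vector. That vector must dominate the least majorant.

For the second, we write the conditional mean as a flux through the boundary of the positive orthant. We build a vector field that retains half of this flux, and whose Gaussian divergence is bounded everywhere by $2\,\mathbb ER(N)$.

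### 3.3 Computing the repulsion

On a tree, the repulsion is given by a deterministic recursion on functions of one variable. Let $w_i(y)$ be the probability that the walk is non-negative on the subtree of $i$, given $N_i=y$. Let $\zeta$ be standard normal, with density $\varphi$. Independence of the steps gives
$$w_i(y)=\mathbf 1_{\{y\ge0\}}\prod_{j\in\partial i}\mathbb E\,w_j(y+\zeta),\qquad \rho(S)=\frac{\int y\,\varphi(y)w_b(y)\,dy}{\int\varphi(y)w_b(y)\,dy}.\tag{5}$$
Edges act by the heat equation, and nodes act by multiplication. We bound $\rho$ by finding families of functions that behave well under both operations.

**Lemma 3.7 (Size and leaves).** *If a branch has $n$ nodes, of which $\ell$ have no children, then*
$$\mathbb P(N\ge0)\ge\tfrac12e^{-\frac32\sqrt{n-1}}\qquad\text{and}\qquad\rho(S)\le\min\big\{2n^{1/4},\sqrt{\ell+1}\big\}.$$

**Lemma 3.8 (Examples).**

*(a) If $S$ consists of a top with $k$ leaf children, then $\alpha(S)\sim\rho(S)\sim\sqrt{2\log k}$ as $k\to\infty$.*

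*(b) If $S$ is a complete binary tree with $h$ levels, then $\frac{h-1}{9\sqrt\pi}\le\alpha(S)\le h\sqrt{2\log2}$.*

Part (a) shows that the constant in $\alpha\le\rho$ is optimal. A branch with one node has $\rho=2\alpha$, so the constant $4$ cannot be lowered below $2$.

## 4 Worst and typical trees

**Theorem 4.1 (Worst trees).** *For every tree, every $M\in\mathcal M$ and every $\sigma>0$,*
$$\mathbb E\|F^*-F\|_\infty\le\min\{1,4\sigma q^{1/4}\}.$$
*For every $q\ge3$ there is a tree with at most two children per node, and a mutation $v\ne r$, with the following property. For $M=e_r$, so that $F_v=0$, and for every $\sigma>0$,*
$$\mathbb EF^*_v\ge\tfrac1{26}\min\{1,\sigma q^{1/4}\}.$$
*Furthermore, if $\sigma\ge26q^{-1/4}$, then $\mathbb P(F^*_v=1)\to1$ as $q\to\infty$.*

The PPM constraints do not force this loss. By the triangle inequality, any valid frequency vector closest to $\hat F$ in the maximum norm has error at most $2\sigma\|\xi\|_\infty$, whose mean is $\mathcal O(\sigma\sqrt{\log q})$. Least squares can therefore be worse than this estimator by a factor of order $q^{1/4}/\sqrt{\log q}$.

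The exhaustive search in [1] ranges over all $q^{q-2}$ labeled trees. Few of them amplify the noise much.

**Theorem 4.2 (Typical trees).** *There is a universal constant $C$ such that, for $q\ge3$, all but an $\mathcal O(1/q)$ fraction of the labeled trees satisfy*
$$\mathbb E\|F^*-F\|_\infty\le C\sigma\sqrt{\log q\,\log\log q}\qquad\text{for all }M\in\mathcal M\text{ and }\sigma>0.$$

By (3), this is optimal up to the factor $\sqrt{\log\log q}$.

## 5 Conclusions and future work

The projection moves mass into empty branches, and the worst-case amount is governed by the entropic repulsion of the branch. Recursion (5) turns this into an error bound for each mutation that depends only on the tree and the noise level.

We do not know whether the constant $4$ in Theorem 3.6 can be replaced by $2$, or whether the $\log\log q$ in Theorem 4.2 is needed. Our results also leave open the error of single frequencies when the tree is selected from the same data.

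# Appendix

We use two standard facts [16]. A $1$-Lipschitz function of a standard Gaussian vector is, after centering, sub-Gaussian with variance proxy $1$, and so has variance at most $1$. The expected maximum of $k$ centered sub-Gaussian variables with variance proxy $s$ is at most $\sqrt{2s\log k}$.

When $V_S$ has no argument, it denotes $V_S(\zeta)$ for a standard Gaussian vector $\zeta$.

## A Proofs of the useful observations in Section 3.1

*Proof of Lemma 3.3.* (a) Split $w=w^+-w^-$ into its positive and negative parts. The hypothesis gives $(w^-)^\top Qw\ge0$. Since $w^+$ and $w^-$ have disjoint supports, $(w^-)^\top Qw^+\le0$. Hence $(w^-)^\top Qw^-\le0$, and $w^-=0$.

(b) The three conditions are the KKT conditions of a strictly convex problem. Let $u=R(y)$ and $w=u'-u$. If $(Qu)_i>0$, then $w_i=u'_i-y_i\ge0$. Otherwise $(Qw)_i=(Qu')_i\ge0$. Now apply (a). ∎

*Proof of Lemma 3.4.* Let $U_S$ be the ancestor matrix of $S$. Then $N=U_S^\top\varepsilon$ and $\Gamma=U_S^\top U_S$. Row $b$ of both $U_S$ and $\Gamma$ is $\mathbf 1^\top$. Put $m^\circ=QR(N)\ge0$, so that $V_S(\varepsilon)=(\Gamma m^\circ)_b=\mathbf 1^\top m^\circ$.

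The conditions in Lemma 3.3(b) are also the KKT conditions for $m^\circ$ to minimize $\|U_Sm-\varepsilon\|^2$ over $m\ge0$. Hence $V_S(\varepsilon)$ is coordinate $b$ of the projection of $\varepsilon$ onto a convex cone. It is therefore positively homogeneous and $1$-Lipschitz. It is non-negative, and it is at least $N_b=\varepsilon_b$.

If $\Gamma m\le\mathbf 1$, then $m^\top N\le m^\top\Gamma m^\circ\le\mathbf 1^\top m^\circ$. If $\Gamma m\ge N$, then $\Gamma m$ is a superharmonic majorant of $N$, so $R(N)_b\le(\Gamma m)_b=\mathbf 1^\top m$. ∎

*Proof of Lemma 3.5.* For adjacent nodes $i,j$, let $h_{ij}=M^*(S)-M(S)$, where $S$ is the branch at $i$ with top $j$. Then $h_{ji}=-h_{ij}$ and, summing over the neighbors of $i$,
$$\sum_j h_{ij}=M_i-M^*_i.\tag{6}$$
The gradient of $\frac12\|UM'-\hat F\|^2$ at $M^*$ is $U^\top(F^*-\hat F)$. Its increment from $i$ to a neighbor $j$ is $h_{ij}-\varepsilon_{ij}$. By the KKT conditions on the simplex, a vector $M^*\in\mathcal M$ solves (1) if and only if there is $y\in\mathbb R^q$ with
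$$y\ge0,\qquad y_iM^*_i=0\ \text{ for all }i,\qquad y_j-y_i=h_{ij}-\varepsilon_{ij}\ \text{ for adjacent }i,j.\tag{7}$$

Fix a branch $S$ at $a$ with top $b$, and form $N$ from $\varepsilon^S$. Put
$$u=R(N),\qquad G_i=u_i-u_{\bar i},\qquad y^\circ=u-N\ge0,\qquad y^\circ_a=0.$$
Then $(Qu)_i=G_i-\sum_{j\in\partial i}G_j\ge0$, and $G_b=V_S(\varepsilon^S)$.

(a) Let $z=y-y^\circ$ and $d_i=h_{\bar ii}-G_i$. By (7), $d_i=z_i-z_{\bar i}$ and $z_a\ge0$.

Suppose that some $i\in S$ has $d_i>0$ and $z_{\bar i}\ge0$. Then $z_i>0$, so $y_i>0$ and $M^*_i=0$. Equation (6) gives $\sum_{j\in\partial i}h_{ij}\ge h_{\bar ii}$, while $\sum_{j\in\partial i}G_j\le G_i$. Hence $\sum_{j\in\partial i}d_j\ge d_i>0$. So $i$ has a child $j$ with $d_j>0$ and $z_{\bar j}\ge0$. Since $S$ is finite, no such $i$ exists. Taking $i=b$ gives $d_b\le0$.

(b) Suppose that $X\le1$. Assign masses $Qu$ and multipliers $y^\circ$ on each branch at $a$. Assign mass $1-X$ and multiplier $0$ to $a$. These masses form a vector in $\mathcal M$ for which $h_{\bar ii}=G_i$, so (7) holds. This proves both claims when $X\le1$.

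Now suppose that $M^*_a>0$, so that $y_a=0$. On each branch at $a$, the vector $u'=y+N$ has increments $h_{\bar ii}$. Since $M$ vanishes on the branch, (6) gives $(Qu')_i=M^*_i$. By (7) and Lemma 3.3(b), $u'=R(N)$. Hence $M^*(S)=V_S(\varepsilon^S)$ for each branch at $a$, and $X=1-M^*_a<1$. Thus $X>1$ forces $M^*_a=0$.

(c) If $M^*_a>M_a$, then $y_a=0$, so $h_{ab}=\varepsilon_{ab}+y_b\ge\varepsilon_{ab}$ for every neighbor $b$. Now use (6). ∎

## B Proof of Theorem 3.6 in Section 3.2

Write $\Gamma=Q^{-1}$.

**First inequality.** Let $(B_t)_{0\le t\le1}$ be a Brownian motion from $0$ with $\operatorname{Cov}(B_t)=t\Gamma$. For $t<1$, put
$$\psi_t(z)=\mathbb P\big(z+\sqrt{1-t}\,N\ge0\big).$$
This function is positive, smooth, and non-decreasing in each coordinate of $z$.

Condition on the event $\{B_1\ge0\}$. The density process of the conditioned law is $\psi_t(B_t)/\psi_0(0)$. By Girsanov's theorem, under this law,
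$$W_t=B_t-\int_0^t\Gamma\,\nabla\log\psi_s(B_s)\,ds,\qquad t<1,$$
is a Brownian motion with covariance $t\Gamma$. It extends continuously to $t=1$.

Since $\nabla\log\psi_s\ge0$, we have $Q(B_t-W_t)\ge0$ for $t<1$, and hence for $t=1$. Since $B_1\ge0$, we also have $B_1-W_1\ge-W_1$. Lemma 3.3(b) gives
$$B_1-W_1\ge R(-W_1).$$
Here $-W_1$ has the law of $N$, and $B_1$ has the law of $N$ given $N\ge0$. Taking expectations proves the first inequality.

**Second inequality.** Fix a coordinate $v$ and let $g=\Gamma e_v$. By Lemma 3.3(a), $g\ge0$.

*Step 1: balayage.* For a set $H$ of coordinates, let $g^H$ be the unique vector that equals $g$ on $H$ and has $(Qg^H)_i=0$ for $i\notin H$. Put $\nu^H=Qg^H$. Lemma 3.3(a), applied to $g^H$ and to $g-g^H$, gives $0\le g^H\le g$.

For $i\in H$, the non-negative vector $g-g^H$ vanishes at $i$, so $(Q(g-g^H))_i\le0$. Hence $\nu^H_i\ge(Qg)_i\ge0$. Thus $\nu^H$ is non-negative and supported on $H$. For every $y$ and every $H$,
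$$(\nu^H)^\top y\le(\nu^H)^\top R(y)=(g^H)^\top QR(y)\le g^\top QR(y)=R(y)_v.\tag{8}$$

*Step 2: a vector field.* Let $H(x)=\{i:x_i\le0\}$, let $p$ be the density of $N$, and define
$$D(z)=\mathbb E\,g^{H(z-N)}=\int g^{H(x)}\,p(z-x)\,dx.$$
As a Gaussian smoothing of a bounded function, $D$ is smooth and bounded, with bounded first derivatives. Write $H=H(z-N)$. Since $\nabla p(x)=-p(x)Qx$,
$$-\operatorname{div}D(z)=\mathbb E\big[(g^H)^\top QN\big]=\mathbb E\big[(\nu^H)^\top N\big],\qquad (Qz)^\top D(z)=\mathbb E\big[(\nu^H)^\top z\big].$$
On the support of $\nu^H$ we have $z_i\le N_i$. By (8), for every $z$,
$$-\operatorname{div}(pD)(z)=p(z)\,\mathbb E\big[(\nu^H)^\top(z+N)\big]\le2p(z)\,\mathbb ER(N)_v.\tag{9}$$
If $z_i=0$, then $i\in H$ exactly when $N_i\ge0$, which has probability $1/2$. Since $g^H\ge0$, it follows that
$$D_i(z)\ge g_i/2\qquad\text{whenever }z_i=0.\tag{10}$$

*Step 3: integration.* Let $O=\{z\ge0\}$, and let $O_i=O\cap\{z_i=0\}$ be its facets. Apply the divergence theorem to $pD$, then (10), and then the divergence theorem to $pg$:
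$$\int_O-\operatorname{div}(pD)=\sum_i\int_{O_i}pD_i\ \ge\ \frac12\sum_i\int_{O_i}p\,g_i=\frac12\int_O(Qz)^\top g\;p(z)\,dz=\frac12\int_Oz_v\,p(z)\,dz.$$
There are no terms at infinity, because $p$ has Gaussian decay. By (9), the left side is at most $2\,\mathbb P(N\ge0)\,\mathbb ER(N)_v$. Dividing by $\mathbb P(N\ge0)/2$ completes the proof. ∎

## C Proofs of Theorems 3.1 and 3.2 in Section 3

*Proof of Theorem 3.1.* Lemma 3.5(a) and homogeneity give $\alpha(S)\le\mathbb EV_S$.

For the converse, let $S$ be a branch at $a$, and take $M=e_a$. Fix $\xi$ and let $\sigma\to0$. By Lemma 3.5(b), $M^*(S)/\sigma$ eventually equals $V_S(\varepsilon^S/\sigma)$, which does not depend on $\sigma$. Fatou's lemma gives
$$\alpha(S)=\mathbb EV_S.\tag{11}$$
The walk on $S$ has covariance $\Gamma$, so Theorem 3.6 at coordinate $b$ gives $\alpha(S)\le\rho(S)\le4\alpha(S)$. The positive and negative parts of $F^*_v-F_v$ are the excess masses of $S_v$ and $S^v$, which gives the second claim.

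Since $F^*_r=F_r=1$, Lemma 3.5(a) gives $\|F^*-F\|_\infty\le\max_SV_S(\varepsilon^S)$. Each of these $2(q-1)$ variables has mean at most $\sigma\rho_{\max}$ and is a $\sigma$-Lipschitz function of $\xi$. This proves the upper bound in (3).

The supremum in (3) is at least $\rho_{\max}/4$, by the first claim. Next, take $M$ with all entries positive. For fixed $\xi$ and small $\sigma$, the vector $\hat F$ with its root entry reset to $1$ is feasible, so $F^*_v=\hat F_v$ for all $v\ne r$. By Fatou's lemma, the supremum is also at least $\mathbb E\max_{v\ne r}|\xi_v|$, which is of order $\sqrt{\log q}$. ∎

*Proof of Theorem 3.2.* Let $a$ have degree $d$. By (6) and Lemma 3.5(a), $\mathbb E(M_a-M^*_a)_+\le\sigma\rho_a$. Every branch has $\rho(S)\ge\mathbb EV_S\ge1/\sqrt{2\pi}$, so Lemma 3.5(c) gives
$$\mathbb E(M^*_a-M_a)_+\le\sigma\sqrt{d/(2\pi)}\le\sigma\rho_a.$$
Together with $|M^*_a-M_a|\le1$, this proves the upper bound.

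For the lower bound, take $M=e_a$. Let $Y=\sum_SV_S$, summed over the branches at $a$. By Lemma 3.5(b), the expected error is $\mathbb E\min\{1,\sigma Y\}$. Each term of $Y$ satisfies
$$\mathbb EV_S^2\le(\mathbb EV_S)^2+1\le(1+2\pi)(\mathbb EV_S)^2.$$
Minkowski's inequality then gives $\mathbb EY^2\le(1+2\pi)(\mathbb EY)^2$.

Since $\min\{1,x\}\ge x-x^2/4$, we get $\mathbb E\min\{1,\sigma Y\}\ge\sigma\mathbb EY/2$ whenever $\sigma\mathbb EY\le1/4$. The left side is non-decreasing in $\sigma$, so for all $\sigma$,
$$\mathbb E\min\{1,\sigma Y\}\ge\tfrac12\min\{\tfrac14,\sigma\mathbb EY\}.\tag{12}$$
Finally, $\mathbb EY\ge\rho_a/4$. ∎

## D Proofs for computing the repulsion in Section 3.3

Let $P=\mathbb P(N\ge0)$ and $\rho=\rho(S)$. Jensen's inequality gives $e^{\rho^2}\le\mathbb E[e^{\rho N_b}\mid N\ge0]\le e^{\rho^2/2}/P$. Hence
$$\rho^2\le2\log(1/P).\tag{13}$$

*Proof of Lemma 3.7.* **Size.** For $s\ge0$, let $f_s(y)=\exp(-9s/(8y^2))$ if $y>0$, and $f_s(y)=0$ otherwise. For $s$ in a compact subset of $(0,\infty)$, this function is smooth with bounded derivatives. For $y>0$,
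$$\tfrac12\partial_y^2f_s-\partial_sf_s=\frac9{8y^2}\Big(1-\frac{3s}{2y^2}\Big)^2f_s\ge0,$$
and the left side vanishes for $y\le0$. Hence, for $s>0$, the function $t\mapsto\mathbb Ef_{s+1-t}(y+\sqrt t\,\zeta)$ is non-decreasing on $[0,1]$. This gives
$$\mathbb Ef_s(y+\zeta)\ge f_{s+1}(y).$$
The case $s=0$ follows by letting $s\downarrow0$.

Let $n_i$ be the size of the subtree of $i$. Since $f_sf_{s'}=f_{s+s'}$, induction in (5) gives $w_i\ge f_{n_i-1}$. The classical integral $\int_0^\infty\varphi(y)e^{-\lambda/y^2}dy=\frac12e^{-\sqrt{2\lambda}}$, with $\lambda=9(n-1)/8$, gives the bound on $P$. By (13) and Cauchy–Schwarz,
$$\rho^2\le3\sqrt{n-1}+2\log2\le4\sqrt n.$$

**Leaves.** Let $\ell_i$ be the number of childless nodes in the subtree of $i$. We show by induction that $w_i(y)/y^{\ell_i}$ is non-increasing on $y>0$. This is clear if $i$ has no children.

Suppose that $w_j(y)=y^k\kappa(y)$ for $y>0$, where $k\ge1$ and $\kappa$ is non-increasing. Then
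$$\frac{\mathbb Ew_j(y+\zeta)}{y^k}=\frac{\int_0^\infty\kappa(x)\,x^ke^{xy-x^2/2}\,dx}{\int_0^\infty x^ke^{xy-x^2/2}\,dx}\cdot\mathbb E\Big(1+\frac\zeta y\Big)_+^k.$$
The first factor is the mean of $\kappa$ under a law that increases stochastically with $y$, so it is non-increasing. The second is non-increasing because $x\mapsto(1+x)_+^k$ is convex and $\zeta$ is centered. Multiplying over the children of $i$ completes the induction.

Thus the conditional density of $N_b$ has a non-increasing ratio to the density proportional to $y^\ell\varphi(y)$ on $y>0$. The latter is the chi density with $\ell+1$ degrees of freedom. So $\rho$ is at most its mean, which is at most $\sqrt{\ell+1}$. ∎

To apply (4), it helps to view $m\ge0$ as a flow from the top, in which $(U_Sm)_i$ units pass through node $i$. Then $(\Gamma m)_i$ is the sum of the flows along $\Delta i$, and $m^\top N=\sum_i(U_Sm)_i\zeta_i$. The flow may depend on the noise.

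*Proof of Lemma 3.8.* (a) With $t=\sqrt{2\log k}$, we have $P\ge\mathbb P(\zeta\ge t)\,\mathbb P(\zeta\ge-t)^k=k^{-1-o(1)}$. By (13), $\rho\le(1+o(1))t$.

Fix $j$, and put mass $1/(j+1)$ on each of the $j$ leaves with the largest noise. Then $\Gamma m\le\mathbf 1$. Each of the $j$ largest noise values has mean $(1-o(1))t$, so (4) and (11) give $\alpha\ge(\frac j{j+1}-o(1))t$. Since $j$ is arbitrary and $\alpha\le\rho$, the claim follows.

(b) Put mass $\max\{0,\max_iN_i\}$ on the top. This is a maximum of $2^h$ variables of variance at most $h$, so (4) gives $\alpha\le h\sqrt{2\log2}$.

For the lower bound, send a flow of $1/3$ from the top. At each internal node, pass two thirds of its flow to the child with the larger noise, and the rest to the other child. The flows along any path sum to at most $\frac13\sum_{j\ge0}(2/3)^j=1$. The flow through a node is independent of its children's noise, and the larger of two independent standard normals has mean $1/\sqrt\pi$. So each level below the top adds $1/(9\sqrt\pi)$ to $\mathbb E[m^\top N]$. ∎

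## E Proofs for worst and typical trees in Section 4

*Proof of Theorem 4.1.* Frequencies lie in $[0,1]$, and $\sqrt{2\log(2q)}\le2q^{1/4}$. The upper bound thus follows from (3) and Lemma 3.7.

For the lower bound, let $k$ be the largest power of two with $k^2+2k\le q$. Then $8k^2\ge4k^2+4k>q$. Give the root a single child $v$. Make $v$ the top of a complete binary tree with $k$ leaves, and attach to each leaf a path of $k$ new nodes, which we call a leg. This uses $k^2+2k$ nodes. Attach any remaining nodes as a path below one leg.

Put mass $1/(3k)$ at the end of each leg whose $k$ noise variables have a positive sum. Along any path from $v$, the flows sum to at most $\frac13\sum_{j\ge0}2^{-j}=\frac23$ in the binary part, and to at most $\frac13$ in the leg. Hence $\Gamma m\le\mathbf 1$. The noise in the binary part is independent of $m$, so (4) gives
$$\mathbb EV_{S_v}\ge k\cdot\frac1{3k}\sqrt{\frac k{2\pi}}=\sqrt{\frac k{18\pi}}\ge\frac{q^{1/4}}{13}.$$

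The only branch at $r$ is $S_v$. For $M=e_r$, Lemma 3.5(b) gives $F^*_v=\min\{1,\sigma V_{S_v}\}$. The bound on $\mathbb EF^*_v$ now follows from (12). Since $V_{S_v}$ has variance at most $1$, Chebyshev's inequality gives $\mathbb P(V_{S_v}\ge q^{1/4}/26)\to1$, which proves the last claim. ∎

*Proof of Theorem 4.2.* Root the tree at a node $a$. For $s\ge1$, let $Z_s$ be the number of nodes at distance $s$ from $a$. Let $A_s$ be the set of those that have a descendant at distance $2s$ from $a$. Put $k=\lceil12\log q\rceil$.

*Step 1: the shape of a typical tree.* We show that a uniform labeled tree satisfies, with probability $1-\mathcal O(1/q)$,
$$Z_s\le ks\quad\text{and}\quad|A_s|\le k\qquad\text{for all }a\text{ and }s.\tag{14}$$
Rooted at a fixed $a$, its shape is that of a Galton–Watson tree with Poisson(1) offspring, conditioned to have $q$ nodes [17]. The conditioning event has probability $e^{-q}q^{q-1}/q!\ge1/(eq^{3/2})$.

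Consider the unconditioned tree, and recall that $1/(e^x-1)\ge1/x-1/2$ for $x>0$. The probabilities $p_s=\mathbb P(Z_s>0)$ satisfy $p_0=1$ and $p_{s+1}=1-e^{-p_s}$. Hence $1/p_{s+1}\ge1/p_s+1/2$, and $p_s\le2/s$.

Similarly, $\mathbb E(1+1/s)^{Z_s}=1+x_s$, where $x_0=1/s$ and $x_{j+1}=e^{x_j}-1$. Here $1/x_s\ge s/2$, so $\mathbb E(1+1/s)^{Z_s}\le3$. Given $Z_s$, the size of $A_s$ is binomial with parameters $Z_s$ and $p_s$. Therefore
$$\mathbb E(3/2)^{Z_s/s}\le3,\qquad\mathbb E(3/2)^{|A_s|}=\mathbb E(1+p_s/2)^{Z_s}\le3.$$
By Markov's inequality and a union bound over at most $q^2$ pairs $(a,s)$, (14) fails with probability at most $6e\,q^{7/2}(2/3)^k=\mathcal O(1/q)$.

*Step 2: a majorant.* Fix a tree that satisfies (14), and a branch $S$ at $a$. Let $X_s$ be the maximum of $0$ and of the values $N_i$ at depth less than $4s$. It is a maximum of at most $8ks^2$ variables, so
$$\mathbb EX_s\le\sqrt{8s\log(8ks^2)}.$$
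Let $s_0$ be the power of two in $[k,2k)$. Put mass $X_{s_0}$ on the top. For each power of two $s>s_0$, put mass $X_s/s$ on each node of $A_s\cap S$.

The mass on the top gives $(\Gamma m)_i\ge N_i$ at depths below $4s_0$. Any deeper node $i$ has depth in $[2s,4s)$ for some power of two $s>s_0$. Its ancestor at depth $s$ lies in $A_s$, so $(\Gamma m)_i\ge s\cdot X_s/s\ge N_i$. By (4), summing over powers of two,
$$\mathbb EV_S\le\mathbb EX_{s_0}+\sum_{s>s_0}\frac ks\,\mathbb EX_s=\mathcal O\big(\sqrt{k\log k}\big).$$
Theorem 3.6 gives $\rho_{\max}=\mathcal O(\sqrt{k\log k})$, and (3) completes the proof. ∎
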